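# Fading Can Lower the ML Error Probability of Ideal Spinal Codes by a Factor $n^{1/2+o(1)}$, and by No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper bounds of Li, Chen, Wu, Lee and Sun on the block error rate (BLER) of Spinal codes improve as the fading becomes milder, and they are smallest on the AWGN channel. This paper determines how much of this monotonicity holds for the true BLER. We consider $n$-bit Spinal codes with an ideal hash function and random number generator, under maximum-likelihood (ML) decoding with perfect channel state information (CSI). First, for every constellation, transmission pattern and fading process, we prove that the BLER is at least the AWGN BLER at the same average signal-to-noise ratio (SNR), divided by $O(\sqrt{n\ln n})$. Then, we construct low-rate Spinal codes with sparse constellations whose BLER falls by a factor $\Omega(\sqrt{n/\ln n})$ under on–off fast fading. As case studies, we show that sparse constellations reverse the order of any two Nakagami-$m$ or Rician channels at arbitrarily small BLER. For square QAM with at least 16 points, we find two discrete fading laws such that the BLER tends to one on the law that the upper bounds prefer, and to zero on the other.

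**Index Terms.** Spinal codes, block error rate, fading channels, ML decoding, lower bounds, stochastic orders.

## I. Introduction

### A. Background

Spinal codes [2] hash a message segment by segment and draw channel symbols from each hash state. Li, Chen, Wu, Lee and Sun [1] bounded their ML BLER over an arbitrary fast fading channel. The fading enters these bounds only through the Laplace transform of the power gain.

Corollaries 2 and 3 of [1] show that this transform decreases with the Nakagami parameter $m$ and the Rician factor $K$, with AWGN as the limit. Section VII-B of [1] reads this as evidence that milder fading lowers the BLER. An ordering of upper bounds, however, need not be an ordering of error probabilities.

### B. Related Works and Motivations

Without coding, the question is well understood. Loyka, Kostina and Gagnon [4] proved that fading never lowers the symbol error rate in one or two dimensions. They also observed that slow fading can help in higher dimensions at low SNR. Tepedelenlioğlu, Rajan and Zhang [5] showed that ordered Laplace transforms imply ordered symbol error rates for PSK and QAM, and ordered ergodic capacities for Gaussian inputs. See also [6].

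With coding, the best general comparison we know is the argument for more capable channels based on Fano's inequality, as in Şaşoğlu [7]. It leaves room for fading to lower the BLER by a factor of order $n+\ln(1/\mathrm{BLER})$. The follow-up [3] to [1] concerns the error floor.

*We therefore ask whether fading can lower the true BLER of a Spinal code at equal average SNR, and by how much.*

### C. Main Results and Contributions

All four theorems concern the ensemble average for ideal Spinal codes.

**Lower bound and tightness.** Fading lowers the BLER by a factor of at most $O(\sqrt{n\ln n})$, however small the BLER is (Theorem 1). A factor $\Omega(\sqrt{n/\ln n})$ occurs for on–off fading and a sparse constellation (Theorem 2). The worst case is thus determined up to a factor $O(\ln n)$.

**Case studies.** Corollaries 2 and 3 of [1] do not extend to the true BLER for general constellations (Theorem 3). Ordered Laplace transforms do not even order the achievable rates of Spinal codes with square QAM (Theorem 4).

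The proofs borrow several ideas. Gaussian isoperimetry was applied to decoding regions in [11]. The splitting of the observation in Lemma 5 is modeled on sample amplification [12]. Lemma 7 uses a path decomposition in the style of [13]. The sparse constellations are a form of flash signaling [14].

### D. Notations

We write $M=2^n$, $\nu=\ln M$ and $[M]=\{1,\dots,M\}$. The Euclidean norm is $|\cdot|$, the entrywise product is $\circ$, and $Q$ is the Gaussian tail function. The letter $C$ denotes absolute constants, which may change from line to line. We use the subadditive function $g(t)=1-e^{-t}$, which satisfies
$$\tfrac12\min\{1,t\}\le g(t)\le\min\{1,t\}.$$

## II. Preliminaries

### A. Ideal Spinal Codes

The message consists of $D=n/k$ segments of $k$ bits. Its prefixes form a tree of depth $D$ with branching number $b=2^k$. Each node at depth $i$ carries $\ell_i$ symbols from a constellation $\Psi$ of $2^c$ points. The codeword $x_m$ is read along the path to leaf $m$ and has $N=\sum_i\ell_i$ symbols.

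The code is *ideal* if all symbols in the tree are independent and uniform on $\Psi$. This is the fully random version of the regime $v\gg0$ in [1]. Our examples use the *tail transmission pattern* (TTP) $(1,\dots,1,N-D+1)$, which minimizes the refined bound of [1].

We allow constellation points to coincide. The BLER is continuous in the points, so strict inequalities survive a small perturbation that separates them.

### B. Channel Model

After removing the known phase and normalizing the noise, the channel is
$$Y=\sqrt\Gamma\circ x_m+Z,$$
where $Z$ is a standard real Gaussian vector. A complex symbol occupies two coordinates with the same power gain. The gain vector $\Gamma$ is known to the receiver and is independent of the code, message and noise.

Let $P_e(\Gamma)$ be the ML BLER averaged over a uniform message, the code and the fading. The AWGN channel is $\Gamma=\mathbf 1$. For i.i.d. fading, $\Gamma$ also denotes a single gain.

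**Definition 1.** $\Gamma'$ is *milder* than $\Gamma$ if they can be coupled so that $\mathbb E[\Gamma_j\mid\Gamma']\le\Gamma'_j$ for all $j$.

AWGN is milder than every fading process with unit mean gains, however they are correlated. Unit-power Nakagami and Rician gains decrease in the convex order as $m$ or $K$ grows [5, Sec. IV]. Convex ordering is equivalent to the existence of a martingale coupling [10]. Hence a larger $m$ or $K$ gives milder i.i.d. fading.

## III. Bound Based on Fano's Inequality

This section recalls the known argument, which Section IV refines. Fix a code and a gain vector $\gamma$. Let $p_m$ be the output density for message $m$. For $S\subseteq[M]$, put $p_S=\sum_{m\in S}p_m$ and
$$R(S,\gamma)=\frac1M\int\Big(p_S-\max_{m\in S}p_m\Big),\qquad H(S,\gamma)=\frac1M\int\sum_{m\in S}p_m\ln\frac{p_S}{p_m}.$$
At $\gamma=\mathbf 1$, define also
$$V_j(S)=\frac1M\int\min_u\sum_{m\in S}p_m(x_{mj}-u)^2=\frac1M\int\sum_{m,m'\in S}\frac{p_mp_{m'}(x_{mj}-x_{m'j})^2}{2p_S}.\tag{1}$$
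These are $|S|/M$ times the BLER, the equivocation and the coordinate MMSE of the subcode $S$. The definitions give
$$R(S,\gamma)\le H(S',\gamma)+|S\setminus S'|/M\qquad(S'\subseteq S),\tag{2}$$
because the entropy of a distribution is at least one minus its largest mass.

For any finitely supported input, the mutual information is concave in $\gamma$. Its $j$th partial derivative is half the MMSE of coordinate $j$ [8], [9]. Therefore
$$H(S,\gamma)\ge H(S,\mathbf 1)-\tfrac12\sum_j(\gamma_j-1)V_j(S).\tag{3}$$

If $\mathbb E\Gamma_j\le1$, averaging (3) shows that fading cannot reduce the equivocation. Then (2) and Fano's inequality give
$$P_e(\mathbf 1)\le\nu P_e(\Gamma)+h_b(P_e(\Gamma)),$$
where $h_b$ is the binary entropy in nats.

## IV. Refined Lower Bound

### A. Main Result

**Theorem 1** (Refined Lower Bound). *There is an absolute constant $C$ with the following property. For every ideal Spinal code with $n\ge2$, and whenever $\Gamma'$ is milder than $\Gamma$,*
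$$P_e(\Gamma)\ge\frac{P_e(\Gamma')}{C\sqrt{n\ln n}}.$$

The proof is in subsection IV-C. We have not optimized $C$.

### B. The Refined Bound Is Tight up to a Logarithm

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every $k$ and every sufficiently large multiple $n$ of $k$, there are an ideal Spinal code with the TTP and an i.i.d. on–off fading of unit mean such that*
$$P_e(\mathbf 1)\ge c_0\sqrt{n/\ln n}\;P_e(\Gamma).$$
*Both error probabilities tend to zero as $n\to\infty$.*

We need two lemmas, proved in Appendix A. For i.i.d. fading, let $I_a$ be the sum of the information densities $\ln\frac{p(Y_j|X_j,\Gamma_j)}{p(Y_j|\Gamma_j)}$ over the transmitted symbols at depths $a,\dots,D$. Put $\nu_a=(D-a+1)k\ln2$. The first lemma adapts the standard threshold bounds [15].

**Lemma 1.** *For $t>0$,*
$$\Pr(I_1\le\nu-t)-e^{-t}\le P_e(\Gamma)\le\Pr(I_a\le\nu_a+t\text{ for some }a)+De^{-t}.$$

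Call $|x|^2/2$ the energy of a point $x$. The *sparse code* with parameters $(E,\lambda,r)$ has one point of energy $E$, $r$ points of energy $\nu^2$, and all other points at zero. It uses the TTP with $N=\lceil\lambda2^c\rceil$. A nonzero symbol is called a pulse.

**Lemma 2.** *Let $c\to\infty$ with the other parameters fixed. Then $I_1$ and $\min_aI_a$ both converge in law to $W+\sqrt{2W}\,G$, where*
$$W=E\sum_{i\le\Pi}\Gamma_i+\nu^2\sum_{i\le\Pi'}\tilde\Gamma_i.$$
*Here $\Pi,\Pi'$ are Poisson with means $\lambda,r\lambda$, the $\Gamma_i,\tilde\Gamma_i$ are copies of $\Gamma$, $G$ is standard normal, and all are independent.*

*Proof of Theorem 2.* One pulse will be marginal on the AWGN channel. The fading will erase a few pulses and make each of the others sufficient. Take $r=0$, $t=\sqrt\nu$ and
$$E=\nu-\sqrt\nu,\qquad E'=\nu+3\sqrt{\nu\ln\nu},\qquad p=\frac{E}{E'},\qquad\lambda=\frac1{1-p}\sim\frac13\sqrt{\frac{\nu}{\ln\nu}}.$$
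Let $\Gamma=1/p$ with probability $p$, and $\Gamma=0$ otherwise.

On the AWGN channel, the event $\{\Pi=1,\,G<0\}$ gives
$$\liminf_{c\to\infty}P_e(\mathbf 1)\ge\tfrac12\lambda e^{-\lambda}-e^{-\sqrt\nu}.$$

Under fading, $W/E'$ is Poisson with mean $\lambda p=\lambda-1$. Consider the event $W+\sqrt{2W}G\le\nu+t$ for large $n$. Given $W=E'$, its probability is at most $Q(\sqrt{2\ln\nu})\le1/\nu$. Given $W\ge2E'$, it is at most $Q(\sqrt{W/8})\le e^{-\nu/8}$. Hence
$$\limsup_{c\to\infty}P_e(\Gamma)\le e^{1-\lambda}(1+\lambda/\nu)+e^{-\nu/8}+ne^{-\sqrt\nu}=(1+o(1))\,e^{1-\lambda}.$$
For large $c$, the ratio is at least $(1-o(1))\lambda/(2e)$. The last display and Theorem 1 show that both error probabilities vanish. ∎

### C. Proof of Theorem 1

Condition on $\Gamma'$. Replace $x_{mj}$ by $\sqrt{\Gamma'_j}\,x_{mj}$ and $\Gamma_j$ by $\Gamma_j/\Gamma'_j$, with $0/0=0$. The node labels remain independent, and identically distributed within each depth. We use no other property of their law. It therefore suffices to treat $\Gamma'=\mathbf 1$ and $\mathbb E\Gamma_j\le1$.

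#### 1) Bounds for a fixed code

Fix a code and write $P=\mathbb E R([M],\Gamma)$ for its fading BLER. Define
$$T_m(\gamma,z)=\sum_{m'\ne m}e^{\langle v_{m'},z\rangle-|v_{m'}|^2/2},\qquad v_{m'}=\sqrt\gamma\circ(x_{m'}-x_m).$$
This is the total likelihood ratio of the wrong messages when $m$ is sent and the noise is $z$. Put $s_m(\gamma)=\mathbb E g(T_m(\gamma,Z))$. Then
$$\frac1M\sum_ms_m(\gamma)\le\frac1M\int\sum_m\min\Big\{p_m,\sum_{m'\ne m}p_{m'}\Big\}\le2R([M],\gamma).\tag{4}$$
For the last step, use the second entry of the minimum for the most likely message and the first entry for all others.

Set $\theta=n^2$. Message $m$ is *in outage* at $\gamma$ if $\Pr(T_m(\gamma,Z)>\theta)>1/2$. Let $\eta_m$ be its outage probability under $\Gamma$, and let $\zeta_m=\mathbb E g(T_m(\Gamma,Z)/\theta)$. Since $g(1)\ge1/2$, we have
$$\eta_m\le4\zeta_m,\qquad\frac1M\sum_m\eta_m\le8P.\tag{5}$$

Fano's inequality charges each error $\nu$ nats. The next lemma, proved in Appendix B, lowers this charge outside outage.

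**Lemma 3.** *If $m$ is not in outage at $\gamma$, then $\mathbb E\ln(1+T_m(\gamma,Z))\le C\sqrt n\,s_m(\gamma)$.*

We now delete the messages in outage, separately in each fading state. For a subcode $S$ on the AWGN channel, put $\pi_m=p_m/p_S$ and
$$\Delta_m=\int p_m\sum_{m'\in S}\pi_{m'}\,|x_m-x_{m'}|^2.$$

**Lemma 4.** *If $\eta_m\le1/4$ for all $m\in S$, then*
$$H(S,\mathbf 1)\le C\sqrt n\,P+\frac1M\sum_{m\in S}\eta_m\Delta_m.$$

*Proof.* Let $S_\Gamma$ consist of the members of $S$ that are not in outage. Then
$$\begin{aligned}C\sqrt n\,P&\overset{(a)}\ge\mathbb EH(S_\Gamma,\Gamma)\\&\overset{(b)}\ge\mathbb EH(S_\Gamma,\mathbf 1)-\tfrac12\sum_j\big(V_j(S)-\mathbb EV_j(S_\Gamma)\big)\\&\overset{(c)}\ge\tfrac12H(S,\mathbf 1)-\frac1{2M}\sum_{m\in S}\eta_m\Delta_m.\end{aligned}$$

Step (a) follows from Lemma 3 and (4), since deleting messages only reduces $T_m$.

Step (b) applies (3) to $S_\Gamma$. It then uses $\Gamma_jV_j(S_\Gamma)\le\Gamma_jV_j(S)$, from the first form in (1), and $\mathbb E\Gamma_j\le1$.

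For (c), note that a pair $m,m'$ survives with probability at least $1-\eta_m-\eta_{m'}\ge1/2$. The second form in (1) and $p_{S_\Gamma}\le p_S$ give the term with $\Delta_m$. For the entropy term, let $t\in[0,1]$ be the surviving fraction of $p_S-p_m$. Then $\mathbb E[t\,1\{m\in S_\Gamma\}]\ge1/2$. Now apply $\ln(1+tu)\ge t\ln(1+u)$ with $u=(p_S-p_m)/p_m$. ∎

The cost of deletion has two bounds, proved in Appendix C.

**Lemma 5.** *Let $J_m=\int p_m\ln(1/\pi_m)$, so that $H(S,\mathbf 1)=\frac1M\sum_{m\in S}J_m$. Then*
$$\Delta_m\le16\nu J_m+6,\tag{6}$$
$$\frac1M\sum_{m\in S}\Delta_m\le C_1\sqrt{n\ln n}\,H(S,\mathbf 1)+\frac{C_1|S|}{n^2M},\tag{7}$$
*where $C_1\ge2$ is an absolute constant.*

**Proposition 1.** *For every code and every $S\subseteq[M]$,*
$$R(S,\mathbf 1)\le C\sqrt n\,P+\frac1M\,\#\Big\{m\in S:\eta_m>\frac1{32\nu}\Big\},\tag{8}$$
$$R(S,\mathbf 1)\le C\sqrt{n\ln n}\,P+\frac{C|S|}{n^2M}.\tag{9}$$

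*Proof.* Apply Lemma 4 to $S'=\{m\in S:\eta_m\le\eta\}$.

For (8), take $\eta=1/(32\nu)$. By (5) and (6), the deletion cost is at most $\frac12H(S',\mathbf 1)+48P$.

For (9), take $\eta=1/(2C_1\sqrt{n\ln n})$. By (7), the cost is at most $\frac12H(S',\mathbf 1)+|S|/(n^2M)$. By (5), $|S\setminus S'|/M\le8P/\eta$.

In both cases, move $\frac12H(S',\mathbf 1)$ to the left side and apply (2). ∎

#### 2) Averaging over the tree

Bound (8) suits very reliable codewords, and (9) suits the others. The next lemma lets us treat the two classes separately.

**Lemma 6.** *Partition the possible codewords into two fixed classes. Let $S_1,S_2$ be the sets of messages whose codewords lie in these classes. Then*
$$P_e(\mathbf 1)\le2\,\mathbb ER(S_1,\mathbf 1)+2\,\mathbb ER(S_2,\mathbf 1).$$

*Proof.* Fix $y$, and let $S$ be $S_1$, $S_2$ or $[M]$. For a node $u$, let $\xi_u$ be the largest value of $p_m(y)1\{m\in S\}$ among the leaves of its subtree. Telescoping gives
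$$p_S-\max_{m\in S}p_m=\sum_{w\text{ internal}}\Big(\sum_{u\text{ child of }w}\xi_u-\max_{u\text{ child of }w}\xi_u\Big).$$

Given the symbols on the path to $w$, its children's values are i.i.d. Write $\beta(t)$ for their conditional probability of exceeding $t$. The conditional mean of the term for $w$ is $\int_0^\infty\phi(\beta(t))\,dt$, where
$$\phi(\beta)=b\beta-1+(1-\beta)^b=\beta^2\,b(b-1)\int_0^1(1-z)(1-z\beta)^{b-2}dz.$$
Thus $\phi(\beta)/\beta^2$ is nonincreasing. The tails for $S_1$, $S_2$ and $[M]$ satisfy $\beta_1,\beta_2\le\beta\le\beta_1+\beta_2$. For $\beta>0$, it follows that
$$\phi(\beta_1)+\phi(\beta_2)\ge\frac{\beta_1^2+\beta_2^2}{\beta^2}\,\phi(\beta)\ge\tfrac12\phi(\beta).$$
Take expectations, sum over $w$, and integrate over $t$ and $y$. ∎

Let $\bar s(x)=\mathbb E[s_m(\Gamma)\mid x_m=x]$, averaged over the fading and the rest of the tree. By symmetry it does not depend on $m$. The final lemma, proved in Appendix D, shows that a reliable codeword is rarely spoiled by the rest of the tree.

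**Lemma 7.** $\mathbb E[\zeta_m^2\mid x_m=x]\le\bar s(x)\,\big(8\bar s(x)+2/\theta\big)$.

Take $S_1=\{m:\bar s(x_m)\le n^{-2}\}$ and $S_2=[M]\setminus S_1$. By (4), $\mathbb E\bar s(x_m)\le2P_e(\Gamma)$. If $\bar s(x)\le n^{-2}$, then (5) and Lemma 7 give
$$\Pr\Big(\eta_m>\frac1{32\nu}\,\Big|\,x_m=x\Big)\le(128\nu)^2\,\frac{10\,\bar s(x)}{n^2}\le C\bar s(x).$$
So (8) yields $\mathbb ER(S_1,\mathbf 1)\le C\sqrt n\,P_e(\Gamma)$.

Markov's inequality gives $\mathbb E|S_2|/M\le2n^2P_e(\Gamma)$. So (9) yields $\mathbb ER(S_2,\mathbf 1)\le C\sqrt{n\ln n}\,P_e(\Gamma)$. Lemma 6 completes the proof of Theorem 1. ∎

**Remark 1.** With $S=[M]$, inequality (9) applies to every code, including a Spinal code with a fixed hash function of any length. The ideal ensemble is used only to remove the additive term $Cn^{-2}$.

## V. Case Studies

### A. Nakagami-m and Rician Fading Channels

**Theorem 3.** *Let $\Gamma,\Gamma'$ be i.i.d. fadings with any two distinct laws among the unit-power Nakagami, Rician and AWGN laws. For every $k$ and $\epsilon>0$, some ideal Spinal code with the TTP satisfies*
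$$P_e(\Gamma)<P_e(\Gamma')<\epsilon.$$
*Moreover, if $\Gamma$ is Nakagami or Rician with a finite parameter that is large enough in terms of $\epsilon$, some such code satisfies $(2-\epsilon)P_e(\Gamma)<P_e(\mathbf 1)<\epsilon$.*

*Proof.* Use the sparse code with $E=\nu/\tau$, where $\tau>0$ is not an integer. Apply Lemmas 1 and 2 with $t=\sqrt\nu$. Letting $c\to\infty$ and then $n\to\infty$ gives
$$P_e(\Gamma)\longrightarrow e^{-r\lambda}\Pr\Big(\sum_{i\le\Pi}\Gamma_i<\tau\Big).\tag{10}$$
Here we use that the gains are positive almost surely and that the sum has no atom at $\tau$.

The two laws are distinct and have equal means. Hence $\Pr(\Gamma>\tau)>\Pr(\Gamma'>\tau)$ for some noninteger $\tau$. The probability in (10) equals $1-\lambda\Pr(\Gamma>\tau)+O(\lambda^2)$, so a small $\lambda$ gives the strict inequality. A large $r$ then scales both limits below $\epsilon$.

For the second claim, take $r=0$ and $1<\tau<3/2$. The AWGN limit is $e^{-\lambda}(1+\lambda)$. As $m$ or $K$ grows, $\Pr(\Gamma\le1)\to1/2$ and $\Pr(\Gamma_1+\Gamma_2<3/2)\to0$. With $\tau$ close enough to $1$, the fading limit therefore approaches $e^{-\lambda}(1+\lambda/2)$. It suffices to fix $\lambda$ large at the outset. ∎

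For example, with $\lambda=1$ and $\tau\downarrow1$, the limit (10) is about $0.654\,e^{-r}$ for Rayleigh fading and $0.736\,e^{-r}$ for AWGN.

### B. Square QAM Constellations

The bounds of [1] prefer the fading law with the smaller Laplace transform. This relation cannot replace Definition 1 in Theorem 1, even for standard constellations.

**Theorem 4.** *Let $\Psi$ be square QAM with $c\ge4$, and fix $k\ge c$. There are an SNR and two finitely supported unit-mean laws $\Gamma,\Gamma'$ such that*
$$\mathbb Ee^{-s\Gamma'}<\mathbb Ee^{-s\Gamma}\quad\text{for all }s>0,$$
*while $P_e(\Gamma')\to1$ and $P_e(\Gamma)\to0$ under i.i.d. fading, along a sequence of ideal Spinal codes with the TTP and a positive limiting rate.*

Let $F_q(\gamma)$ be $q$ times the equivocation of $q$ equiprobable real points with spacing $2$, at gain $\gamma$. This function is smooth for $\gamma>0$. The following lemma is proved in Appendix E.

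**Lemma 8.** *For $q\ge3$, $F_q$ is not completely monotone. That is, $(-1)^rF_q^{(r)}(\gamma_0)<0$ for some $r$ and some $\gamma_0>0$.*

*Proof of Theorem 4.* Apply Lemma 8 with $q=2^{c/2}$. Since $F_q$ is positive, decreasing and convex, $r\ge3$. Let $B$ be binomial with parameters $(r,1/2)$. Let $\Gamma$ and $\Gamma'$ be $\gamma_0+hB$ conditioned on $B$ being even and odd, respectively. For smooth $f$,
$$\mathbb Ef(\Gamma)-\mathbb Ef(\Gamma')=2^{1-r}(-h)^rf^{(r)}(\xi)\quad\text{for some }\xi\in[\gamma_0,\gamma_0+rh].$$
This is zero for linear $f$ and positive for $f(\gamma)=e^{-s\gamma}$. It is negative for $f=F_q$ when $h>0$ is small. Absorb the common mean into the SNR.

The mutual information per symbol, $2\ln q-\frac2q\mathbb EF_q$, is thus strictly larger under $\Gamma$. Choose a rate $\varrho$ strictly between the two values and set $N=\lceil\nu/\varrho\rceil$. Since $\varrho<k\ln2$, we have $\nu_a\le\varrho(N-a+1)$, and $N-D$ grows linearly in $n$. Each $I_a$ is a sum of the last $N-a+1$ i.i.d. information densities. The strong law of large numbers and Lemma 1 with $t=\sqrt n$ finish the proof. ∎

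This does not contradict the bounds of [1], which are uninformative at this operating point.

## VI. Conclusion

At equal average SNR, the largest factor by which fading can lower the BLER of an ideal $n$-bit Spinal code lies between constant multiples of $\sqrt{n/\ln n}$ and $\sqrt{n\ln n}$. The monotonicity of the bounds in [1] thus carries over to the true BLER with a worst-case loss of $n^{1/2+o(1)}$.

Three questions remain open. The first is the logarithmic gap. The second is the worst case within the Nakagami and Rician families, where our examples only approach the factor $2$. The third is the worst case for a fixed constellation, since Theorems 2 and 3 use large sparse constellations at very low rate.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* On $\{I_1\le\nu-t\}$, the output density is at most $Me^{-t}\prod_jp(y_j|\Gamma_j)$. Summing over the disjoint decoding regions shows that this event and correct decoding occur together with probability at most $e^{-t}$.

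At most $e^{\nu_a}$ messages first differ from the true one in segment $a$. Their symbols from depth $a$ onward are independent of the true codeword and the output. By Markov's inequality, each is at least as likely as the true message with conditional probability at most $e^{-I_a}$. A union bound gives the upper estimate. ∎

*Lemma 2.* Put $\varepsilon=2^{-c}$ and suppress $\Gamma_j$ in the notation. The $j$th information density is
$$\ln\frac{p(Y_j|X_j)}{p(Y_j|0)}-\ln(1+\varepsilon\xi_j),\qquad\xi_j=\sum_{\alpha\ne0}\Big(\frac{p(Y_j|\alpha)}{p(Y_j|0)}-1\Big),$$
where the sum runs over the $r+1$ nonzero points.

The first term vanishes at zero symbols. At a pulse of received energy $w$, it is normal with mean $w$ and variance $2w$. The two pulse counts converge to independent Poisson variables, so these terms give the stated limit.

At zero symbols, the $\xi_j$ are i.i.d. with mean zero and a law independent of $c$. Hence $\varepsilon\sum\xi_j\to0$ and $\varepsilon\max|\xi_j|\to0$ in probability, while $\varepsilon\sum|\xi_j|$ stays bounded in probability. It follows that $\sum\ln(1+\varepsilon\xi_j)\to0$. The number of pulses is bounded in probability, so their second terms are also negligible. Finally, the first $D-1$ information densities tend to zero in probability. ∎

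## Appendix B: Proof of Lemma 3

Write $T=T_m(\gamma,\cdot)$ and $s=s_m(\gamma)$. We have
$$\mathbb E\ln(1+\min\{T,\theta\})\le2s\ln(1+\theta)\le C\sqrt n\,s.$$
Let $f=\Pr(T>\theta)\le2s$. If $f=0$ we are done. Otherwise $f=Q(u)$ with $u\ge0$, because $m$ is not in outage.

Let $\rho(z)$ be the distance from $z$ to the closed set $\{T\le\theta\}$. The Gaussian isoperimetric inequality [16] gives
$$\Pr(\rho>t)\le Q(u+t)\le fe^{-ut-t^2/2}.$$
Hence $\mathbb E\rho\le Cf/(1+u)$.

Set $d_0^2=8\ln(M/f)\le Cn(1+u)^2$. Comparing $z$ with its nearest point in $\{T\le\theta\}$ shows that the terms of $T$ with $|v|\le d_0$ sum to at most $e^{d_0\rho}\min\{T,\theta\}$. Since $\ln(1+t)$ is subadditive and at most $\sqrt t$,
$$\ln(1+T)\le\ln(1+\min\{T,\theta\})+d_0\rho+\sum_{|v|>d_0}e^{\langle v,Z\rangle/2-|v|^2/4}.$$
The last sum has mean at most $Me^{-d_0^2/8}=f$, and $d_0\mathbb E\rho\le C\sqrt n\,f$. ∎

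## Appendix C: Proof of Lemma 5

*Proof of (6).* Messages at squared distance at most $16\nu$ contribute at most $16\nu\int p_m(1-\pi_m)\le16\nu J_m$. For a message at distance $d$,
$$\int p_m\pi_{m'}\le\int\sqrt{p_mp_{m'}}=e^{-d^2/8}.$$
If $d^2>16\nu$, then $d^2e^{-d^2/8}\le6e^{-d^2/16}\le6/M$. Summing proves (6).

*Proof of (7).* Let the message be uniform on $S$, with codeword $X$. Let $\bar X=\mathbb E[X|Y]$, and let $J$ be minus the logarithm of the posterior probability of the true message. The average of $\Delta_m$ over $S$ is $2\,\mathbb E|\bar X-X|^2$. For a fixed message, $\nabla_ZJ=\bar X-X$.

Write $Y=(Y_1+Y_2)/\sqrt2$, where $Y_i=X/\sqrt2+Z_i$ and $Z_1,Z_2$ are independent standard Gaussian vectors. Then $Y$ is sufficient for $(Y_1,Y_2)$. Let $\hat X$ be the ML codeword given $Y_1$ alone, and put $U=\langle Z_2,\hat X-X\rangle$. Then
$$\mathbb E|\bar X-X|^2\overset{(a)}=\mathbb E\langle\bar X-X,\hat X-X\rangle\overset{(b)}=\sqrt2\,\mathbb E[JU].$$
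Step (a) is the orthogonality of $\bar X-X$ to functions of $(Y_1,Y_2)$. Step (b) is Gaussian integration by parts in $Z_2$, which is independent of the message and of $Z_1$.

Union bounds give
$$\Pr(J>t)\le Me^{-t},\qquad\Pr(|\hat X-X|>t)\le Me^{-t^2/16}.$$
Also, $U$ is distributed as $|\hat X-X|$ times an independent standard normal variable. Therefore $\|J\|_4\le Cn$ and $\|U\|_4\le C\sqrt n$. For $\tau=12\sqrt{14\,n\ln n}$, we have $\Pr(U>\tau)\le2n^{-7}$. Hölder's inequality gives
$$\mathbb E[JU]\le\tau\,\mathbb EJ+\|J\|_4\|U\|_4\Pr(U>\tau)^{1/2}\le\tau\,\mathbb EJ+Cn^{-2}.$$
Multiplying by $2\sqrt2\,|S|/M$ proves (7). ∎

## Appendix D: Proof of Lemma 7

Condition throughout on $x_m=x$, and call $\omega=(\Gamma,Z)$ a trial. In a trial, each node has a likelihood ratio comparing its symbols with the true symbols at its depth. Let $\Lambda_u$ be the product of these ratios from the root to $u$. Let $\tau_u$ be the sum, over the leaves of the subtree at $u$, of the products from $u$ to the leaf.

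Let $\mathcal N$ consist of the siblings of the nodes on the true path. It has $b-1$ nodes at each depth, and $T_m=\sum_{u\in\mathcal N}\tau_u$. Given $\omega$, these summands are independent. Put $A(\omega)=\sum_{u\in\mathcal N}\mathbb E[g(\tau_u)|\omega]$. Then
$$\mathbb E[g(T_m)|\omega]=1-\prod_{u\in\mathcal N}\big(1-\mathbb E[g(\tau_u)|\omega]\big)\ge g(A(\omega)).$$
Consequently,
$$\mathbb E\min\{1,A(\omega)\}\le2\bar s(x).\tag{11}$$

Take independent trials $\omega_1,\omega_2$ on the same tree. Mark each wrong leaf $u$ independently with probability $g(\Lambda_u(\omega_1)/\theta)$. Let $\mathcal E$ be the event that some leaf is marked. Given the tree and $\omega_1$, it has probability $g(T_m(\omega_1)/\theta)$. Hence
$$\mathbb E\zeta_m^2=\mathbb E\big[1_{\mathcal E}\,g(T_m(\omega_2)/\theta)\big],\qquad\Pr(\mathcal E)\le\bar s(x).\tag{12}$$

Call a node *live* if its subtree contains a marked leaf. On $\mathcal E$, choose a uniform live node of $\mathcal N$, and then repeatedly choose a uniform live child. This ends at a marked leaf $L$. Let $\mathcal N_L$ contain all alternatives, live or not, that were passed over in these choices. It has at most $2(b-1)$ nodes at each depth. Its subtrees partition the wrong leaves other than $L$.

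Condition on $\omega_1$, on $\mathcal E$, on $L$, and on the symbols along the path to $L$. We claim that each subtree rooted in $\mathcal N_L$ has conditional density at most $2$ with respect to its prior law. Before the selection, these subtrees are independent given the path symbols and $\omega_1$. The probability of selecting the specified leaf is proportional to $\prod_i(1+K_i)^{-1}$, where $K_i$ counts the live alternatives at step $i$. Changing one subtree changes one $K_i$ by at most one. It therefore changes this weight by a factor of at most $2$, which proves the claim.

The trial $\omega_2$ is independent of all these data. Along the path to $L$, the values $\Lambda_u(\omega_2)$ form a nonnegative martingale of mean one. Their maximum $\Lambda^*$ exceeds $\theta$ with probability at most $1/\theta$. In this trial,
$$g(T_m/\theta)\le1\{\Lambda^*>\theta\}+\frac{\Lambda_L}\theta+\min\Big\{1,\sum_{u\in\mathcal N_L}g(\tau_u)\Big\}.$$

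Given $\omega_2$, the prior law of $\tau_u$ depends only on the depth of $u$. By the claim, the last term has conditional mean at most $\min\{1,4A(\omega_2)\}$. By (11), the right side thus has conditional mean at most $2/\theta+8\bar s(x)$. Substitute this into (12). ∎

## Appendix E: Proof of Lemma 8

Let $p_1,\dots,p_r$ be the output densities of $r\ge3$ consecutive points, and put $w=p_2+\dots+p_{r-1}$. Translation invariance and $(t\ln t)''=1/t$ give
$$d_r:=F_r-2F_{r-1}+F_{r-2}=\int_{\mathbb R}\int_0^{p_1}\!\!\int_0^{p_r}\frac{d\beta\,d\alpha}{w+\alpha+\beta}\,dy\le\int\frac{p_1p_r}{w}.$$
For $r\ge4$, the inequality $w\ge\sqrt{p_2p_{r-1}}$ yields
$$0\le d_r\le e^{-\gamma[(r-1)^2-(r-3)^2/2]}\le e^{-17\gamma/2}.$$

For $r=3$, place the points at $-2,0,2$. Then $p_1p_3/p_2=e^{-4\gamma}p_2$, so $d_3=e^{-4\gamma}-B(\gamma)$ with
$$B(\gamma)=\int_{\mathbb R}\int_0^{p_1}\!\!\int_0^{p_3}\frac{\alpha+\beta}{p_2+\alpha+\beta}\,\frac{d\beta\,d\alpha}{p_2}\,dy.$$
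The first fraction is at most $\sqrt{p_1/p_2}+\sqrt{p_3/p_2}$. For $y\ge\sqrt\gamma$ we have $p_3\ge p_2$, and it is at least $\beta/(2p_3)$. Hence
$$\tfrac14e^{-4\gamma}Q(\sqrt\gamma)\le B(\gamma)\le2e^{-9\gamma/2}.\tag{13}$$
Since $F_1=0$, summing the second differences gives
$$F_q-(q-1)F_2-(q-2)e^{-4\gamma}=-(q-2)B(\gamma)+O_q(e^{-17\gamma/2}).\tag{14}$$

Next, $F_2(\gamma)=e^{-\gamma/2}\,\mathbb E\psi(\sqrt\gamma G)$, where $G$ is standard normal and
$$\psi(u)=e^u\ln(1+e^{-2u})+e^{-u}\ln(1+e^{2u}).$$
For $0<\operatorname{Re}z<2$, we have $\int_{\mathbb R} e^{zu}\ln(1+e^{-2u})\,du=\pi/(z\sin(\pi z/2))$. Fourier inversion then gives
$$F_2(\gamma)=\int_{\mathbb R}\frac{e^{-\gamma(1+t^2)/2}}{(1+t^2)\cosh(\pi t/2)}\,dt.$$
So $F_2$ is the Laplace transform of a finite measure $\mu_2$ with bounded density on $[9/2,\infty)$.

Suppose that $F_q$ is completely monotone. By Bernstein's theorem, it is the Laplace transform of a positive measure $\mu$, which is finite because $F_q$ is bounded. The signed measure
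$$\vartheta=\mu-(q-1)\mu_2-(q-2)\delta_4$$
has the transform (14), which is $O_q(e^{-9\gamma/2})$.

This forces $\vartheta$ to vanish on $[0,9/2)$. Indeed, $\int_{[0,9/2)}e^{z(9/2-s)}\vartheta(ds)$ is an entire function of exponential type. It is bounded on $\operatorname{Re}z\le0$ and on the positive real axis. By the Phragmén–Lindelöf principle it is bounded in the two remaining quadrants, so it is constant. Its limit at $-\infty$ is zero.

On $[9/2,\infty)$ we have $\vartheta\ge-(q-1)\mu_2$. The transform of $\vartheta$ is therefore at least $-O_q(\gamma^{-1}e^{-9\gamma/2})$. By (13) and (14), it is at most a negative constant times $\gamma^{-1/2}e^{-9\gamma/2}$ for large $\gamma$. This is a contradiction. ∎
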